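# A SHORT PROOF OF CONSISTENCY FOR SAMPLE AVERAGE APPROXIMATIONS IN UNCERTAIN OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phelps, Royset, and Gong showed that sample average approximations of a nonlinear optimal control problem with uncertain parameters are almost surely consistent in the sense of Polak. We give a short, self-contained proof that treats their two admissible sets together. As in their work, the controls are bounded, the trajectories stay in one compact set, the data and their first derivatives are Lipschitz, and the cost and its Lipschitz constant are integrable. Their additional assumption of bounded Lipschitz constants is not needed. A Gronwall estimate and the scalar strong law of large numbers give uniform convergence of the objectives on the whole admissible set, which need not be compact. A difference quotient then carries this convergence to the derivatives. No adjoint equation, epigraphical law of large numbers, or law of large numbers for gradients is used.

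**Key words.** optimal control, parameter uncertainty, sample average approximation, consistent approximation

**AMS subject classifications.** 49M25, 49K45, 90C15

## 1. Introduction

This paper concerns the choice of one open-loop control for a system whose dynamics and cost depend on a random parameter. Given a probability space $(\Omega,\Sigma,P)$, the task is to select an initial state and a control, $\eta=(\xi,u)$, so as to minimize

$$J(\eta)=\mathbb E^P[T(\eta,\cdot)],\qquad T(\eta,\omega)=F(x^\eta(1,\omega),\omega),\tag{1.1}$$

where the state solves

$$\dot x^\eta(t,\omega)=f(x^\eta(t,\omega),u(t),\omega),\qquad x^\eta(0,\omega)=\xi+\iota(\omega).\tag{1.2}$$

Replacing the expectation by an average over $M$ independent samples gives an objective $J^M$ and an ordinary optimal control problem.

The main theorem of Phelps, Royset, and Gong [10, Theorems 5.4 and 5.5] states that these problems are almost surely consistent approximations in the sense of Polak [11]. That is, the objectives epiconverge and the optimality functions satisfy an upper limit inequality. Their proof applies the epigraphical law of large numbers of Artstein and Wets [2] twice, first to the objective and then to linear functionals of its gradient. It also uses the adjoint formula for the gradient, the measurability and Lipschitz continuity of that gradient, a further law of large numbers for the gradient at each time, and a separate limit argument for each of the two optimality functions.

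Later work obtains more under additional structure. Scagliotti [12] proves $\Gamma$-convergence for ensembles. Melnikov and Milz [6], Javeed and Milz [4], and Aronna, Machado, and Sierra [1] prove rates or limit theorems. These papers assume dynamics affine in the control and exploit compactness in the control variable. They do not cover the general dynamics (1.2).

Our proof approximates the parameter instead of the control. Two parameters whose data $(\iota,f,F)$ are uniformly close give nearly the same cost for every control, and the data lie in a separable space. Hence $J^M\to J$ uniformly. The Taylor estimate that proves differentiability also shows that derivatives are uniformly close to difference quotients, so the derivatives converge uniformly too. Consistency for both admissible sets follows at once (Theorem 5.2). We use Assumptions 1–4 of [10], recalled below. We do not use their Assumption 5, that the Lipschitz constants are essentially bounded, which is a hypothesis of [10, Theorem 5.4]. The separate result on time discretization in [10, section 6] is not treated here.

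The ingredients have precedents. Murray and Palladino [8] and Pesare, Palladino, and Falcone [9] regard uncertain dynamics as a random point in a space of vector fields, and [9] proves stability of value functions in that setting. The proof of Theorem 3.1 is the usual simple-function proof of Mourier's strong law in Banach spaces [7]. Tian and Royset [13] use separability in the Lipschitz norm to obtain uniform convergence of subdifferentials in finite dimensions. The passage from values to derivatives is the argument behind Landau's inequality [5], and Davis and Drusvyatskiy [3] use a related principle for weakly convex stochastic programs. Our contribution is to combine these ideas into a proof of the theorem of [10]. No result from the cited papers is needed in the proof.

Section 2 states the assumptions and the Gronwall estimate. Section 3 proves convergence of the objectives, section 4 treats derivatives and optimality functions, and section 5 proves consistency.

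## 2. Formulation of the problem

We write $|\cdot|$ for Euclidean and operator norms, and $\|\cdot\|$ for the norm of the Hilbert space $H_2=\mathbb R^n\times L_2^m[0,1]$. Convergence and continuity in $\eta$ always refer to $\|\cdot\|$. For $h=(\zeta,w)\in H_2$, put $\|h\|_\infty=|\zeta|+\operatorname{ess\,sup}|w|$, so that $\|h\|\le\|h\|_\infty$. The elements with $\|h\|_\infty<\infty$ form a dense subspace $H_{\infty,2}$.

Let $\Xi_C\subset\mathbb R^n$ and $U_C\subset\mathbb R^m$ be compact and convex, and let $\Xi_O\subset\Xi_C$ and $U_O\subset U_C$ be open and convex. The admissible sets are

$$\mathbf H_C=\{(\xi,u):\xi\in\Xi_C,\ u(t)\in U_C\text{ a.e.}\},\qquad \mathbf H_O=\{(\xi,u):\xi\in\Xi_O,\ u(t)\in U_O\text{ a.e.}\}.$$

**Problems $B_C$ and $B_O$.** Minimize $J$ over $\mathbf H_C$ and over $\mathbf H_O$, respectively.

Fix $\rho_1>\max_{\Xi_C}|\xi|$ and $\rho_2>\max_{U_C}|v|$, and set

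$$V=\{v\in\mathbb R^m:|v|<\rho_2\},\qquad \mathbf H=\{(\xi,u):|\xi|<\rho_1,\ \operatorname{ess\,sup}|u|<\rho_2\}.$$

The set $\mathbf H$ is convex and is open for $\|\cdot\|_\infty$. There is a $\lambda_0>0$ such that $\eta+h\in\mathbf H$ whenever $\eta\in\mathbf H_C$ and $\|h\|_\infty\le\lambda_0$.

**Assumption 1.** There is a compact set $X_0\subset\mathbb R^n$ such that, for all $\eta\in\mathbf H$ and $\omega\in\Omega$, the solution of (1.2) exists on $[0,1]$ and takes values in $X_0$.

**Assumption 2.** The function $f$ is continuously differentiable in $(x,v)\in X_0\times V$ and measurable in $\omega$. For some measurable $L_f:\Omega\to[1,\infty)$, each of $f,f_x,f_u$ is $L_f(\omega)$-Lipschitz on $X_0\times V$ for the norm $|x|+|v|$.

**Assumption 3.** The function $F$ is continuously differentiable in $x\in X_0$ and measurable in $\omega$. For some measurable $L_F:\Omega\to[1,\infty)$, both $F$ and $F_x$ are $L_F(\omega)$-Lipschitz on $X_0$.

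**Assumption 4.** With $K=\sqrt2\,L_fe^{L_f}$, the function $L_T=L_FK$ is integrable.

Throughout, $\iota$ is measurable and $F(x_0,\cdot)$ is integrable for some $x_0\in X_0$. These two conventions are implicit in [10], where (1.1) is treated as a finite expectation. Indeed, $|T(\eta,\omega)-F(x_0,\omega)|\le L_F(\omega)\operatorname{diam}X_0$, so under Assumption 4 the second convention says exactly that $J$ is finite. The set $X_0$ need not be convex.

We compare two parameters through their data, using the pseudometric

$$\delta(\omega,\omega')=|\iota(\omega)-\iota(\omega')|+\sup_{X_0\times V}|f(\cdot,\cdot,\omega)-f(\cdot,\cdot,\omega')|+\sup_{X_0}|F(\cdot,\omega)-F(\cdot,\omega')|.$$

**Lemma 2.1.** *Let Assumptions 1–3 hold.*

(i) *The space $(\Omega,\delta)$ is separable, and every $\delta$-continuous real function on $\Omega$ is measurable.*

(ii) *For all $\eta,\eta'\in\mathbf H$, $\omega,\omega'\in\Omega$, and $t\in[0,1]$,*

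$$|x^\eta(t,\omega)-x^{\eta'}(t,\omega')|\le K(\omega)\big(\|\eta-\eta'\|+\delta(\omega,\omega')\big),\tag{2.1}$$

$$|T(\eta,\omega)-T(\eta',\omega')|\le L_T(\omega)\big(\|\eta-\eta'\|+\delta(\omega,\omega')\big).\tag{2.2}$$

*Proof.* (i) Being Lipschitz, $f(\cdot,\cdot,\omega)$ extends continuously to $X_0\times\overline V$. Thus $\delta$ is induced by a map from $\Omega$ into the separable space $\mathbb R^n\times C(X_0\times\overline V;\mathbb R^n)\times C(X_0)$, and $(\Omega,\delta)$ is separable. The suprema in $\delta$ may be taken over countable dense sets, so $\delta$-balls are measurable. Every $\delta$-open set is a countable union of balls and is therefore measurable.

(ii) Write $\delta(\omega,\omega')=\delta_1+\delta_2$, where $\delta_2$ is the term involving $F$. Let $z(t)$ be the left side of (2.1), and evaluate all constants at $\omega$. Subtracting the integral forms of (1.2) gives

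$$z(t)\le|\xi-\xi'|+\delta_1+L_f\int_0^t\big(z+|u-u'|\big)\,ds\le\sqrt2L_f\|\eta-\eta'\|+\delta_1+L_f\int_0^tz\,ds.$$

By Gronwall's inequality, $z(t)\le K(\|\eta-\eta'\|+\delta_1)$, which gives (2.1). The left side of (2.2) is at most $L_Fz(1)+\delta_2$, and $L_T\ge1$. ∎

In particular, $T$ is Lipschitz in $\eta$ and measurable in $\omega$.

## 3. Approximation by sample averages

Let $\omega_1,\omega_2,\dots$ be independent with law $P$, and let $P_M$ be the empirical measure of the first $M$ of them. From now on $Q$ denotes either $P$ or one of the $P_M$, and $J_Q(\eta)=\mathbb E^Q[T(\eta,\cdot)]$. Thus $J=J_P$, and

$$J^M(\eta)=J_{P_M}(\eta)=\frac1M\sum_{i=1}^MT(\eta,\omega_i).$$

By (2.2), each $J_Q$ is Lipschitz on $\mathbf H$.

**Problems $B_C^M$ and $B_O^M$.** Minimize $J^M$ over $\mathbf H_C$ and over $\mathbf H_O$, respectively.

Write $\|\varphi\|_{\sup}=\sup_{\eta\in\mathbf H}|\varphi(\eta)|$. The bound (2.2) is uniform in $\eta$, so finitely many cost functions can stand in for all the others.

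**Theorem 3.1.** *Let Assumptions 1–4 hold. Then $\|J^M-J\|_{\sup}\to0$ almost surely.*

*Proof.* Choose a $\delta$-dense sequence $\sigma_1,\sigma_2,\dots$ in $\Omega$. Put $\varphi_0=0$ and $\varphi_j=T(\cdot,\sigma_j)$ for $j\ge1$, and define

$$b_N(\omega)=\min_{0\le j\le N}\|T(\cdot,\omega)-\varphi_j\|_{\sup}.$$

By (2.2), each term of the minimum is $\delta$-continuous, hence measurable, and $b_N\downarrow0$ pointwise. Since $b_0\le|F(x_0,\cdot)|+L_F\operatorname{diam}X_0$ is integrable, $\mathbb E^Pb_N\to0$.

Fix $N$, and partition $\Omega$ into measurable sets $A_0,\dots,A_N$ according to the first index that attains the minimum. Then $\|J_Q-\sum_jQ(A_j)\varphi_j\|_{\sup}\le\mathbb E^Qb_N$, and so

$$\|J^M-J\|_{\sup}\le\mathbb E^{P_M}b_N+\mathbb E^Pb_N+\sum_{j=0}^N|P_M(A_j)-P(A_j)|\,\|\varphi_j\|_{\sup}.$$

By the scalar strong law, the right side tends to $2\mathbb E^Pb_N$ almost surely as $M\to\infty$. Now let $N\to\infty$. ∎

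## 4. Optimality conditions

The optimality functions are defined through the derivatives of $J$ and $J^M$. We first construct the derivative of $T$, with a bound on the remainder.

**Lemma 4.1.** *Let Assumptions 1–3 hold. There are a measurable function $C:\Omega\to[0,\infty)$ and linear functionals $DT(\eta;\cdot\,;\omega)$ on $H_{\infty,2}$ such that, whenever $\eta,\eta+h\in\mathbf H$,*

$$|T(\eta+h,\omega)-T(\eta,\omega)-DT(\eta;h;\omega)|\le C(\omega)\|h\|^2.\tag{4.1}$$

*Proof.* Fix $\omega$ and omit it from the notation. The set $X_0$ contains all initial states, hence a ball centered at $\iota$. Therefore $|f_x|,|f_u|\le L_f$ at $(\iota,0)$, and $|F_x|\le L_F$ at $\iota$. These derivatives are Lipschitz, so $|f_x|,|f_u|\le aL_f$ on $X_0\times V$ and $|F_x|\le aL_F$ on $X_0$, where $a=1+\operatorname{diam}X_0+\rho_2$.

For $h=(\zeta,w)$, define $DT(\eta;h)=F_x(x^\eta(1))\,y(1)$, where

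$$\dot y=f_x\,y+f_u\,w,\qquad y(0)=\zeta,$$

with the coefficients evaluated at $(x^\eta(t),u(t))$. This is linear in $h$. The error $e=x^{\eta+h}-x^\eta-y$ satisfies $\dot e=f_x\,e+r$ and $e(0)=0$, where

$$r(t)=f(\gamma(1))-f(\gamma(0))-f'(\gamma(0))\big(\gamma(1)-\gamma(0)\big),\qquad\gamma(s)=\big(x^{\eta+sh}(t),\,u(t)+sw(t)\big),$$

and $f'=(f_x,f_u)$. For almost every $t$, the curve $\gamma$ lies in $X_0\times V$. By (2.1), it is Lipschitz in $s$ with constant $\ell(t)=K\|h\|+|w(t)|$. Hence

$$|r(t)|=\Big|\int_0^1\big[f'(\gamma(s))-f'(\gamma(0))\big]\gamma'(s)\,ds\Big|\le\tfrac12L_f\,\ell(t)^2.$$

Since $\int_0^1\ell^2\,dt\le4K^2\|h\|^2$, Gronwall's inequality gives $|e(1)|\le2L_fe^{aL_f}K^2\|h\|^2$. The same computation for $F$ along $s\mapsto x^{\eta+sh}(1)$ gives

$$\big|T(\eta+h)-T(\eta)-F_x(x^\eta(1))\big(y(1)+e(1)\big)\big|\le L_FK^2\|h\|^2.$$

Thus (4.1) holds with $C=L_FK^2(1+2aL_fe^{aL_f})$. ∎

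As a limit of difference quotients, $DT(\eta;h;\cdot)$ is measurable, and (2.2) gives $|DT(\eta;h;\omega)|\le L_T(\omega)\|h\|$. We may therefore set

$$DJ_Q(\eta;h)=\mathbb E^Q[DT(\eta;h;\cdot)]=\langle\nabla J_Q(\eta),h\rangle,$$

where $\nabla J_Q(\eta)\in H_2$ is given by the Riesz theorem and has norm at most $\mathbb E^QL_T$. The function $C$ need not be integrable, so we use the truncation

$$R_\lambda=\min\{\lambda C,\,2L_T\}.$$

Under Assumption 4, dominated convergence gives $\mathbb E^QR_\lambda\to0$ as $\lambda\downarrow0$.

**Lemma 4.2.** *Let Assumptions 1–4 hold. Then $DJ_Q(\eta;\cdot)$ is the Fréchet derivative of $J_Q$ relative to $\mathbf H$, and $DJ_Q$ is continuous on $\mathbf H_C\times H_{\infty,2}$. For $\eta\in\mathbf H_C$, $\|h\|_\infty\le1$, and $0<\lambda\le\lambda_0$,*

$$\Big|DJ_Q(\eta;h)-\frac{J_Q(\eta+\lambda h)-J_Q(\eta)}{\lambda}\Big|\le\mathbb E^QR_\lambda.\tag{4.2}$$

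*Proof.* The left side of (4.1) is also at most $2L_T\|h\|$, and hence at most $\|h\|R_{\|h\|}$. Integrating against $Q$ proves differentiability. Replacing $h$ by $\lambda h$ in the integrated bound gives (4.2). By (4.2) and scaling, each $DJ_Q(\cdot;h)$ is a uniform limit of continuous functions on $\mathbf H_C$. Joint continuity follows because $\|\nabla J_Q\|$ is bounded. ∎

An *optimality function* for a problem is a nonpositive, upper semicontinuous function on its admissible set that vanishes at every local minimizer. Its zeros are called *stationary points*. The functions used in [10] are

$$\theta_C(\eta)=\inf_{h\in\mathbf H_C-\eta}\Big\{DJ(\eta;h)+\tfrac12\|h\|^2\Big\},\tag{4.3}$$

$$\theta_O(\eta)=-\tfrac12\|\nabla J(\eta)\|^2=\inf_{h\in H_{\infty,2}}\Big\{DJ(\eta;h)+\tfrac12\|h\|^2\Big\}.\tag{4.4}$$

The last equality follows by completing the square and using the density of $H_{\infty,2}$. The functions $\theta_C^M$ and $\theta_O^M$ are defined in the same way with $J^M$ in place of $J$.

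**Proposition 4.3.** *Let Assumptions 1–4 hold. Then $\theta_C,\theta_O,\theta_C^M,\theta_O^M$ are optimality functions for $B_C,B_O,B_C^M,B_O^M$, respectively.*

*Proof.* Taking $h=0$ shows that each is nonpositive. Each is upper semicontinuous, being an infimum of continuous functions of $\eta$; in (4.3), write $h=\eta'-\eta$ with $\eta'\in\mathbf H_C$.

If $\eta$ minimizes $J_Q$ locally on the convex set $\mathbf H_C$, then $DJ_Q(\eta;\eta'-\eta)\ge0$ for all $\eta'\in\mathbf H_C$, so the infimum in (4.3) is zero. Suppose instead that $\eta=(\xi,u)$ minimizes $J_Q$ locally on $\mathbf H_O$. Consider directions $h=(\zeta,w)\in H_{\infty,2}$ such that, for some $k$, the function $w$ vanishes wherever $\operatorname{dist}(u(t),\mathbb R^m\setminus U_O)<1/k$. For these, $\eta\pm\lambda h\in\mathbf H_O$ when $\lambda$ is small, so $DJ_Q(\eta;h)=0$. Such directions are dense in $H_2$, and thus $\nabla J_Q(\eta)=0$. ∎

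## 5. Consistency of the approximation

We recall Polak's notion in the form used in [10].

**Definition 5.1** (see [11, section 3.3]). Let $B$ and $B^M$ be the problems of minimizing $J$ and $J^M$ over a set $S$, with optimality functions $\theta$ and $\theta^M$. The pairs $(B^M,\theta^M)$ are a *consistent approximation* of $(B,\theta)$ if the following hold for every $\eta\in S$:

(i) (epiconvergence) $\liminf J^M(\eta_M)\ge J(\eta)$ for every sequence $\eta_M\to\eta$ in $S$, and $J^M(\eta_M)\to J(\eta)$ for at least one such sequence;

(ii) $\limsup\theta^M(\eta_M)\le\theta(\eta)$ for every sequence $\eta_M\to\eta$ in $S$.

The next statement contains Theorems 3.7, 5.4, and 5.5 of [10].

**Theorem 5.2.** *Let Assumptions 1–4 hold. With probability one, $(B_C^M,\theta_C^M)$ is a consistent approximation of $(B_C,\theta_C)$ on $\mathbf H_C$, and $(B_O^M,\theta_O^M)$ is a consistent approximation of $(B_O,\theta_O)$ on $\mathbf H_O$.*

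*Proof.* Put

$$\varepsilon_M=\sup\big\{|DJ^M(\eta;h)-DJ(\eta;h)|:\ \eta\in\mathbf H_C,\ \|h\|_\infty\le1\big\}.$$

For every integer $k\ge1/\lambda_0$, apply (4.2) with $\lambda=1/k$ to both $P_M$ and $P$. This gives

$$\varepsilon_M\le2k\,\|J^M-J\|_{\sup}+\mathbb E^{P_M}R_{1/k}+\mathbb E^PR_{1/k}.$$

By Theorem 3.1 and the scalar strong law, $\limsup_M\varepsilon_M\le2\mathbb E^PR_{1/k}$ almost surely. Letting $k\to\infty$, we obtain an event of probability one on which

$$\|J^M-J\|_{\sup}\to0\qquad\text{and}\qquad\varepsilon_M\to0.\tag{5.1}$$

Fix a sample in this event, and let $\eta_M\to\eta$ in either admissible set. Since $J$ is continuous, $J^M(\eta_M)\to J(\eta)$. This proves (i), because the constant sequence is one such sequence.

For (ii), let $\theta$ and $\theta^M$ be the corresponding optimality functions, and take any $h$ allowed in the infimum defining $\theta(\eta)$. Put $h_M=h+\eta-\eta_M$ in the case of (4.3), and $h_M=h$ in the case of (4.4). In both cases $h_M$ is allowed in the infimum defining $\theta^M(\eta_M)$, $h_M\to h$, and $\|h_M\|_\infty$ is bounded. By (5.1) and the continuity of $DJ$,

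$$\theta^M(\eta_M)\le DJ(\eta_M;h_M)+\varepsilon_M\|h_M\|_\infty+\tfrac12\|h_M\|^2\ \longrightarrow\ DJ(\eta;h)+\tfrac12\|h\|^2.$$

Taking the infimum over $h$ proves (ii). ∎

The event in (5.1) does not depend on $\eta$ or on the sequence $\eta_M$, so the sequence may be computed from the sample. The argument also applies along subsequences. Hence admissible accumulation points of global minimizers of the sampled problems are global minimizers of the original problem, and the same holds for stationary points.

The uniform limits (5.1) also give conclusions that require no accumulation point. The optimal values converge on both admissible sets, and (4.3) gives

$$\sup_{\mathbf H_C}|\theta_C^M-\theta_C|\le2(\rho_1+\rho_2)\,\varepsilon_M\to0.$$

In particular, almost surely $\theta_C(\eta_M)\to0$ for every choice of stationary points $\eta_M$ of the problems $B_C^M$.
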